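# Optimality under several loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction algorithm that is optimal for a data sequence under the log loss function is known to be optimal for it under every computable proper mixable loss function. The log loss function is the sum of two loss functions that lack this property, and one might expect the two together to have it. This note shows that they do not, and that even all such loss functions together do not. More generally, it determines the sets of loss functions under which an algorithm can be optimal: they are exactly the lower sets of a simple preorder. It also determines all inequalities between two sums of predictive complexities whose loss functions have the same total. Such an inequality either comes from a garbling, in Blackwell's sense, or fails by a term linear in the length of the data.

## 1 Introduction

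Call a prediction algorithm optimal for a data sequence if its cumulative loss stays within a constant of the predictive complexity. Vovk [11] proved that optimality under the log loss function implies optimality under every computable proper mixable loss function. He called loss functions with this property *fundamental* and found a criterion for the smooth ones, which the Brier and spherical loss functions fail. Algorithms, however, are often evaluated under several loss functions at once. Can non-fundamental loss functions be fundamental jointly? More generally, under which sets of loss functions can an algorithm be optimal?

There is a good candidate for joint fundamentality. The log loss function is the sum of two non-fundamental ones, and a rival that beats our algorithm under the sum must beat it under one of the summands. Nevertheless, Theorem 1 shows that optimality under a family of loss functions implies optimality under another loss function only when a single member of the family already does. Theorem 2 describes exactly what the argument about rivals can give. Theorem 3 is a quantitative counterpart: predictive complexity is additive in the loss function only in trivial cases.

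Earlier comparisons of loss functions were pairwise. Cabrera Pacheco and Williamson [4] extended Vovk's comparison of curvatures to two smooth loss functions, and Kalnishkan [6] described linear inequalities between two predictive complexities. For the different notion of asymptotic complexity of a language, tuples of complexities are described by generalized entropies [8]. Entropies are additive, so Theorem 3 shows that predictive complexities behave differently.

The closest results concern betting on a fair coin. Muchnik [9] found a non-random sequence on which no lower semicomputable supermartingale succeeds by betting only on even, or only on odd, steps. Barmpalias and Liu [1] extended this to other restrictions. They conjectured that a natural class of such supermartingales defines Martin-Löf randomness only if one of its members does. Theorem 1 gives a statement of this kind for loss functions, with an arbitrary loss function as the target (it does not settle their conjecture). Its proof borrows from Muchnik a game with two ways of winning and a branch held in reserve, and from Barmpalias and Liu the use of variance. The proof of Theorem 3 is modelled on Bauwens's linear gap for odd and even online complexities [2].

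## 2 Loss Functions

We use the binary setting of [11]. A *loss function* is a pair $\lambda=(\lambda_0,\lambda_1)$ of maps $[0,1]\to[0,\infty]$ that are finite on $(0,1)$, with $\lambda_0$ nondecreasing, $\lambda_1$ nonincreasing, and $\lambda_0(0)=\lambda_1(1)=0$. Operations on pairs are coordinatewise, and $\mathbb E_pa:=(1-p)a_0+pa_1$. A pair $a\in[0,\infty]^2$ is a *superprediction* if $a\ge\lambda(p)$ for some $p$. We call $\lambda$

- *computable* if $e^{-\lambda}$ is computable (and hence continuous);
- *proper* if $\mathbb E_q\lambda(q)\le\mathbb E_q\lambda(p)$ for all $p,q$;
- *$\eta$-mixable* if $a\mapsto e^{-\eta a}$ maps the superpredictions onto a convex set, and *mixable* if this holds for some $\eta>0$.

Loss functions with all three properties are *CPM*. There are countably many of them, including $0$. We assume neither smoothness nor strict propriety.

For computable proper $\lambda$ and $p,q\in(0,1)$, put
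$$H_\lambda(q):=\mathbb E_q\lambda(q),\qquad d_\lambda(q,p):=\mathbb E_q\lambda(p)-H_\lambda(q)\ge0 .$$
The function $H_\lambda$ is concave, and it tends to $0$ at both endpoints because $0\le H_\lambda(q)\le \mathbb E_q\lambda(p)$ for all $p$. Its supergradient $\lambda_1-\lambda_0$ is continuous and so is its derivative. Hence
$$\lambda_0(p)=H_\lambda(p)-pH_\lambda'(p),\qquad \lambda_1(p)=H_\lambda(p)+(1-p)H_\lambda'(p).\tag{1}$$
We regard linear combinations $\nu$ of such loss functions as functions on $(0,1)$. By (1) and the limits at the endpoints, $\nu=0$ as soon as one of $\nu_0,\nu_1,H_\nu$ vanishes identically.

The following lemma is essentially known (see, e.g., [5]).

**Lemma 1.** *Let $\lambda$ be computable and proper.*

*(a) A pair $a\in[0,\infty]^2$ is a superprediction if and only if $\mathbb E_qa\ge H_\lambda(q)$ for all $q\in(0,1)$.*

*(b) $\lambda$ is $\eta$-mixable if and only if $\mathbb E_pe^{\eta(\lambda(p)-a)}\le1$ for all $p\in(0,1)$ and all superpredictions $a$.*

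*Proof.* If $a$ is not a superprediction, the open sets $\{\lambda_0>a_0\}\not\ni0$ and $\{\lambda_1>a_1\}\not\ni1$ cover $[0,1]$. They therefore meet at some point of $(0,1)$, where $a$ violates the inequalities in both (a) and (b). Together with propriety this gives (a). It also gives "if" in (b), since the superpredictions are then defined by inequalities linear in $e^{-\eta a}$.

For "only if", mix $e^{-\eta\lambda(p)}$ and $e^{-\eta a}$ with weights $1-t$ and $t$. Propriety gives $\mathbb E_p\ln(1-t+te^{\eta(\lambda(p)-a)})\le0$, and we differentiate at $t=0$. ∎

By (b) and Jensen's inequality, $\eta$ can always be decreased. **From now on $\eta$ is a rational number in $(0,1]$ for which the loss functions at hand are $\eta$-mixable.** By (b) and the Cauchy–Schwarz inequality, sums of CPM loss functions are CPM.

### Comparing Loss Functions

For CPM loss functions, write $\lambda\preceq\Lambda$ if $d_\lambda\le Cd_\Lambda$ for some constant $C$. A *lower set* is a nonempty set $\mathcal S$ of CPM loss functions such that $\lambda\preceq\Lambda\in\mathcal S$ implies $\lambda\in\mathcal S$.

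The log loss function $(-\ln(1-p),-\ln p)$, denoted by $\ln$, is a greatest element. Indeed, Lemma 1(b) with $a=\lambda(q)$ and Jensen's inequality give $\eta d_\lambda\le d_{\ln}$.

### Examples

For smooth loss functions $H_\lambda''(p)=-\lambda_0'(p)/p$, so $\lambda\preceq\Lambda$ means $\lambda_0'\le C\Lambda_0'$. This is the comparison of curvatures in [4, 11]. The two loss functions
$$\lambda^-(p):=(p,\;p-1-\ln p),\qquad\lambda^+(p):=(-p-\ln(1-p),\;1-p)\tag{2}$$
are proper, and they are $1$-mixable by Lemma 1(b) and $e^x(1-x)\le1$. Their sum is $\ln$, whereas $\ln\not\preceq\lambda^-$ and $\ln\not\preceq\lambda^+$.

## 3 Repeated Prediction

We leave out the objects of [11] until Section 7. A *prediction algorithm* is a computable map $F:\{0,1\}^*\to[0,1]$, and $\operatorname{Loss}_F^\lambda(\sigma)$ is its cumulative loss on $\sigma$. A *superloss process* under $\lambda$ is a map $L:\{0,1\}^*\to[0,\infty]$ such that for each $\sigma$ there is $p$ with $L(\sigma y)\ge L(\sigma)+\lambda_y(p)$ for both labels $y$.

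For CPM $\lambda$ there is an upper semicomputable superloss process $\mathcal K^\lambda$ that is smallest up to an additive constant [7]. It is finite and is called *predictive complexity*. The *deficiency*
$$D_F^\lambda:=\operatorname{Loss}_F^\lambda-\mathcal K^\lambda$$
is lower semicomputable and bounded below. An infinite sequence $\zeta$, with prefixes $\zeta^T$, is *random with respect to $F$ under $\lambda$* if $\sup_TD_F^\lambda(\zeta^T)<\infty$. This is the formal meaning of optimality.

We will use three standard facts. First, the maximum of finitely many superloss processes is a superloss process.

Second, by mixability, so is the mixture $-\eta^{-1}\ln\sum_{k\ge1}e^{-\eta L_k}/(k(k+1))$ of superloss processes $L_k$ [10]. If the $L_k$ are uniformly upper semicomputable, it follows that
$$\mathcal K^\lambda\le L_k+O(\ln(k+1)).\tag{3}$$

Third, let $F$ take values in $(0,1)$ and let $L$ be a superloss process. By Lemma 1(b),
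$$\exp\bigl(\eta(\operatorname{Loss}_F^\lambda-L)\bigr)\ \text{ is a supermartingale}\tag{4}$$
when the labels are generated with the probabilities output by $F$. Notice that a string can always be extended, label by label, without increasing a given supermartingale.

The next lemma is the usual savings argument.

**Lemma 2.** *If $F$ takes values in $(0,1)$ and $D^\lambda_F(\zeta^T)$ is unbounded, then $D^\lambda_F(\zeta^T)\to\infty$.*

*Proof.* Put $L_k(\tau):=\operatorname{Loss}_F^\lambda(\tau)-k$ if $D_F^\lambda>k$ on some prefix of $\tau$ (possibly $\tau$ itself). Otherwise put $L_k(\tau):=\max(\mathcal K^\lambda(\tau),\operatorname{Loss}_F^\lambda(\tau)-k)$. These functions are uniformly upper semicomputable. They are superloss processes, since $L_k$ equals $\mathcal K^\lambda$ before the first such prefix, exceeds it there, and has the increments of $\operatorname{Loss}^\lambda_F$ afterwards. By (3), $D^\lambda_F(\zeta^T)\ge k-O(\ln(k+1))$ for all large $T$. ∎

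## 4 A Criterion of Joint Fundamentality

Let $\mathcal S(F,\zeta)$ be the set of CPM loss functions under which $\zeta$ is random with respect to $F$. A *word* is a finite sequence of rationals in $(0,1)$. Let $F^*$ be the prediction algorithm that ignores the data and outputs all words one after another, in a fixed computable order. Every word occurs infinitely often in its output.

**Theorem 1.** *Every set $\mathcal S(F,\zeta)$ is a lower set. Conversely, every lower set equals $\mathcal S(F^*,\zeta)$ for some $\zeta$.*

The lower set need not be effective in any sense. We obtain the following corollary by taking the lower set generated by a family.

**Corollary 1.** *Let $\mathcal A$ be a nonempty family of CPM loss functions. Randomness under all members of $\mathcal A$ implies randomness under a CPM loss function $\lambda$, for all $F$ and $\zeta$, if and only if $\lambda\preceq\Lambda$ for some $\Lambda\in\mathcal A$.*

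In particular, $\Lambda$ is fundamental if and only if $\ln\preceq\Lambda$. The non-fundamental loss functions therefore form a lower set.

**Corollary 2.** *There is a sequence that is random with respect to $F^*$ under every non-fundamental CPM loss function, including both summands in (2), but not under the log loss function.*

The proof of Theorem 1 needs three lemmas. In the rest of this section $D^\lambda$ stands for $D^\lambda_{F^*}$. We write $\psi(x):=e^x-1-x\ge0$ and
$$R^\lambda_{p,q}(\omega):=\sum_t\bigl(\lambda_{\omega_t}(p)-\lambda_{\omega_t}(q)\bigr),$$
which is the gain on $\omega$ from predicting $q$ in place of $p$.

**Lemma 3.** *Let $\lambda\not\preceq\Lambda$. There are rationals $p_j,q_j\in(0,1)$ and integers $N_j$ with the following property. If $\omega$ consists of $N_j$ independent Bernoulli$(q_j)$ labels, then, in probability as $j\to\infty$,*
$$R^\lambda_{p_j,q_j}(\omega)\to\infty,\qquad R^{\Lambda'}_{p_j,q_j}(\omega)\to0\quad\text{for every }\Lambda'\preceq\Lambda .$$

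*Proof.* We claim that for each $j$ there are $p,q$ such that $d_\lambda(q,p)>j^2d_\Lambda(q,p)$ and both coordinates of $r:=\lambda(p)-\lambda(q)$ are less than $1/\eta$ in absolute value. Otherwise, put $\nu:=j^2\Lambda-\lambda$. Each tangent $q\mapsto\mathbb E_q\nu(p)$ then lies above $H_\nu$ in a neighbourhood of $p$. This forces $H_\nu$ to be concave: if $H_\nu$ minus a chord had a negative minimum, the property would fail at the leftmost minimum point. Hence $d_\nu\ge0$, contradicting $\lambda\not\preceq\Lambda$.

By continuity we can take these points $p_j,q_j$ rational. Put $d:=d_\lambda(q_j,p_j)\in(0,1/\eta)$ and $N_j:=\lceil j/d\rceil$. Lemma 1(b) gives $\mathbb E_{q_j}\psi(-\eta r)\le\eta d$. As $\psi(x)\ge x^2/3$ on $[-1,1]$, we get $\mathbb E_{q_j}r^2\le3d/\eta$. Thus $R^\lambda_{p_j,q_j}$ has mean $N_jd=j+O(1)$ and variance $O(j)$, and so tends to infinity in probability.

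If $\Lambda'\preceq\Lambda$ is $\eta'$-mixable, Lemma 1(b) and independence give
$$\mathbb E\,\psi\bigl(-\eta'R^{\Lambda'}_{p_j,q_j}\bigr)\le\eta'N_jd_{\Lambda'}(q_j,p_j)=O(1/j).$$
This suffices, since $\psi$ is bounded away from $0$ outside each neighbourhood of $0$. ∎

We next find a set $B$ on which $\lambda$ guarantees a gain, while none of several other loss functions guarantees more than a small one. A word $w$ also denotes the strategy that outputs it.

**Lemma 4.** *Let $n\ge1$ and $\lambda\not\preceq\Lambda^i$ for $i=1,\dots,n$. There are rationals $p_0\in(0,1)$ and $c>0$ such that, given a rational $\epsilon>0$, one can compute a word $w$ beginning with $p_0$, a set $B\subseteq\Omega:=\{0,1\}^{|w|}$ of strings beginning with $0$, and a rational-valued strategy $G$, with these properties.*

*(a) If $\omega\in\Omega$ is in $B$ or begins with $1$, then $\operatorname{Loss}_G^\lambda(\omega)\le\operatorname{Loss}_w^\lambda(\omega)-c$.*

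*(b) If the predictions of $F^*$ after $\tau$ begin with $w$, then for each $i$ there is $\omega\in B$ with $D^{\Lambda^i}(\tau\omega)\le D^{\Lambda^i}(\tau0)+\epsilon$.*

*Proof.* Since $\lambda\ne0$, there are rationals $p_0,q_0\in(0,1)$ and $c$ with $\lambda_1(p_0)-\lambda_1(q_0)>c>0$. Put $N_0:=1$. For $i=1,\dots,n$ in turn, search for rationals $p_i,q_i\in(0,1)$, an integer $N_i$, and a set $B_i\subseteq\{0,1\}^{N_i}$ of Bernoulli$(q_i)$ probability greater than $e^{-\eta\epsilon/2}$ on which
$$R^\lambda_{p_i,q_i}>c+\sum_{l=0}^{i-1}N_l\max_y|\lambda_y(p_l)-\lambda_y(q_l)|,\qquad R^{\Lambda^i}_{p_i,q_i}<\epsilon/2 .$$
These are strict inequalities between computable reals, and the search ends by Lemma 3.

Let $w$ consist of $p_0$, then $N_1$ copies of $p_1$, and so on. Let $B$ consist of the strings $0u_1\dots u_n$, where $|u_i|=N_i$, such that $u_i\in B_i$ for at least one $i$.

The strategy $G$ first predicts $q_0$. If the label is $1$, it copies $w$ from then on. Otherwise it predicts $q_i$ throughout segment $i$, for $i=1,2,\dots$, until it has completed a segment $u_i\in B_i$, and then copies $w$. This gives (a).

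For (b), choose the labels outside segment $i$ so that they do not increase $D^{\Lambda^i}$. Suppose that segment $i$ starts after the string $\sigma$. By (4) for the constant prediction $q_i$,
$$\mathbb E\exp\Bigl(\eta\bigl(D^{\Lambda^i}(\sigma u)-D^{\Lambda^i}(\sigma)-R^{\Lambda^i}_{p_i,q_i}(u)\bigr)\Bigr)\le1$$
when $u$ has the Bernoulli$(q_i)$ distribution. So some $u\in B_i$ increases $D^{\Lambda^i}$ by at most $\epsilon$. ∎

The string in (b) depends on $i$. The main step is to control all the $\Lambda^i$ on one string. A *$\Lambda$-test* is a function $V=b\exp(\eta D^\Lambda/2)$, where $b>0$ is rational. It is lower semicomputable and bounded away from $0$. By (4), $V^2$ is a supermartingale with respect to $F^*$, and hence so is $V$.

**Lemma 5.** *Let $\Phi=V_1+\dots+V_n$, where $V_i$ is a $\Lambda^i$-test and $\lambda\not\preceq\Lambda^i$. If $\Phi(\sigma)<1$, then $D^\lambda$ is unbounded on the proper extensions $\tau$ of $\sigma$ with $\Phi(\tau)<1$.*

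*Proof.* We construct uniformly upper semicomputable superloss processes $L_k$ under $\lambda$ such that, for each $k$,
$$L_k(\tau)\le\operatorname{Loss}^\lambda_{F^*}(\tau)-ck$$
for one of these $\tau$. The lemma then follows from (3).

*Parameters.* Fix rationals $\theta_0\in(\Phi(\sigma),1)$ and $\phi\in(0,\inf\Phi)$, and take $p_0,c$ from Lemma 4. Given $k\ge1$, put
$$\rho:=\frac{1-\theta_0}{2k},\qquad\epsilon:=\frac{p_0\rho}{3n},$$
and compute $w,B,G$. Give $\Omega$ the product distribution defined by $w$, and let $\pi$ be the least probability of a point. Put $\kappa:=\min(\phi,\pi\epsilon^2/4)$. If $v:\Omega\to[0,\infty)$ satisfies $\mathbb Ev^2\le1$ and takes two values more than $\epsilon$ apart, then
$$\sqrt{\mathbb Ev^2}-\mathbb Ev\ \ge\ \tfrac12\operatorname{Var}v\ >\ \pi\epsilon^2/4\ \ge\ \kappa.\tag{5}$$
Compute a step $T_0>|\sigma|$ after which $F^*$ outputs $k+\lceil1/\kappa\rceil$ consecutive copies of $w$.

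*Marking.* We enumerate strings together with *marks* $(j,\theta)$. All extensions of $\sigma$ of length $T_0$ are marked $(0,\theta_0)$. Every string $\tau$ whose mark $(j,\theta)$ has $j<k$ and $\theta>\kappa$ is *expanded* as follows, all expansions running in parallel.

1. Mark $\tau\omega$ with $(j,\theta-\kappa)$ for every $\omega\in B$.
2. Search for rationals $v_i(\omega)$, for $i\le n$ and $\omega\in B$, such that
$$0\le v_i(\omega)<V_i(\tau\omega),\qquad\sum_iv_i(\omega)=\theta-\kappa.\tag{6}$$
3. If they are found and $|v_i(\omega)-v_i(\omega')|\le\epsilon$ for all $i$ and all $\omega,\omega'\in B$ (*agreement*), mark $\tau\omega$ with $(j+1,\theta+\rho)$ for every $\omega\in\Omega$ beginning with $1$.
4. If they are found and this condition fails (*disagreement*), mark $\tau\omega$ with $(j,\theta-\kappa)$ for every $\omega\in\Omega\setminus B$.

The strings marked in this way are the *children* of $\tau$. All marks have $\theta\in(0,1)$. Along a chain of children, $\theta$ rises at most $k$ times and falls fewer than $1/\kappa$ times. Hence $F^*$ outputs $w$ after every expanded string.

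*Some chain reaches $j=k$.* Call a string with mark $(j,\theta)$ *sound* if $\Phi\le\theta$ on it. There is a sound string of length $T_0$. A sound string $\tau$ has $\theta>\phi\ge\kappa$, so it is expanded unless $j=k$. We show that it then has a sound child.

If the search never ends, then $\Phi(\tau\omega)\le\theta-\kappa$ for some $\omega\in B$, and this child is sound.

In the case of agreement, fix $\omega^*\in B$. For each $i$, the string $\omega\in B$ given by Lemma 4(b) satisfies $V_i(\tau0)\ge e^{-\epsilon}v_i(\omega)\ge v_i(\omega)-\epsilon$. Therefore
$$V_i(\tau0)\ge v_i(\omega^*)-2\epsilon.\tag{7}$$
Summing over $i$ gives $\Phi(\tau0)\ge\theta-\kappa-2n\epsilon\ge\theta-p_0\rho$. Since $(1-p_0)\Phi(\tau0)+p_0\Phi(\tau1)\le\theta$, we get $\Phi(\tau1)\le\theta+\rho$. Extending $\tau1$ without increasing $\Phi$ gives a sound child.

In the case of disagreement, suppose that no child is sound. The $v_i$ can then be extended to all of $\Omega$ so that (6) still holds. At least one of them satisfies the assumptions of (5). Since the $V_i^2$ are supermartingales,
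$$\Phi(\tau)\ge\sum_i\sqrt{\mathbb Ev_i^2}>\sum_i\mathbb Ev_i+\kappa=\theta,$$
a contradiction.

Chains are finite, so there is a sound string with $j=k$. On it $\Phi<1$.

*The process.* Let $L_k:=\operatorname{Loss}^\lambda_{F^*}$ on strings of length at most $T_0$. For an expanded $\tau$ with mark $(j,\theta)$ and $0<|u|\le|w|$, put
$$L_k(\tau u):=\operatorname{Loss}^\lambda_{F^*}(\tau)-cj+
\begin{cases}\operatorname{Loss}_G^\lambda(u)&\text{after agreement,}\\ \operatorname{Loss}_w^\lambda(u)&\text{after disagreement,}\\ \max\bigl(\operatorname{Loss}_G^\lambda(u),\operatorname{Loss}_w^\lambda(u)\bigr)&\text{if the search never ends.}\end{cases}$$
Put $L_k:=\infty$ elsewhere. We can use the third value while the search is running, so $L_k$ is upper semicomputable, uniformly in $k$.

By Lemma 4(a), in all three cases $L_k\le\operatorname{Loss}^\lambda_{F^*}-cj$ on every string with mark $(j,\theta)$. Thus the formula for an expansion starts from a value that is at least $L_k(\tau)$, and it continues by a superloss process. So $L_k$ satisfies the superloss inequality everywhere. It is nonnegative because it starts at $0$. The sound string with $j=k$ is the required $\tau$. ∎

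*Proof of Theorem 1.* The first statement adapts the argument of [11]. Clearly $0\in\mathcal S(F,\zeta)$. Let $\lambda\preceq\Lambda$, and take a positive integer $C$ with $d_\lambda\le(C/2)d_\Lambda$. Letting $q\to0$ and $q\to1$ gives $\lambda\le(C/2)\Lambda$.

Put $\mu:=\Lambda-\lambda/C$, with the value $\infty$ where $\Lambda$ is infinite. As $\Lambda/2\le\mu\le\Lambda$, the function $e^{-\mu}$ is computable. For $q\in(0,1)$ we have $\mathbb E_q\mu(p)\ge\mathbb E_q\mu(q)$ for all $p\in(0,1)$, and by continuity for all $p\in[0,1]$. By Lemma 1(a), for every $\lambda$-superprediction $a$ and every $p$,
$$a/C+\mu(p)\ \text{ is a $\Lambda$-superprediction.}\tag{8}$$
Therefore $\mathcal K^\Lambda\le\mathcal K^\lambda/C+\operatorname{Loss}_F^\mu+O(1)$, with a constant that may depend on $F$. If $\Lambda\in\mathcal S(F,\zeta)$, all these terms are finite along $\zeta$. Then $D_F^\lambda\le CD_F^\Lambda+O(1)$ along $\zeta$, and $\lambda\in\mathcal S(F,\zeta)$.

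Conversely, let $\Lambda^1,\Lambda^2,\dots$ list a lower set $\mathcal S$, repetitions being allowed. Let $\lambda^1,\lambda^2,\dots$ list its complement, each element occurring infinitely often. Start from the empty string $\sigma_0$ and $\Phi_0:=0$.

At stage $n$, add to $\Phi_{n-1}$ a $\Lambda^n$-test whose coefficient is so small that the sum $\Phi_n$ satisfies $\Phi_n(\sigma_{n-1})<1$. Since $\mathcal S$ is a lower set, Lemma 5 gives a proper extension $\sigma_n$ of $\sigma_{n-1}$ with $\Phi_n(\sigma_n)<1$ and $D^{\lambda^n}(\sigma_n)>n$. (If the complement is empty, append one label that does not increase $\Phi_n$.)

The limit $\zeta$ of the $\sigma_n$ is not random under any $\lambda\notin\mathcal S$. For $\Lambda\in\mathcal S$, the sequence $D^\Lambda(\sigma_n)$ is bounded, so $\zeta$ is random under $\Lambda$ by Lemma 2. ∎

## 5 Computable Rivals

In this section we compare $F$ only with other algorithms. Let $\mathcal I(F,\zeta)$ be the set of CPM loss functions $\lambda$ under which the *lead* $\operatorname{Loss}_F^\lambda-\operatorname{Loss}_G^\lambda$ of each prediction algorithm $G$ is bounded above along $\zeta$. (Taking $G=1/2$ shows that this requires the losses of $F$ to be finite.) An *ideal* is a lower set closed under addition.

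**Theorem 2.** *The pairs $(\mathcal S(F,\zeta),\mathcal I(F,\zeta))$ are exactly the pairs $(\mathcal S,\mathcal I)$ in which $\mathcal S$ is a lower set, $\mathcal I$ is an ideal, and $\mathcal S\subseteq\mathcal I$. All of them occur with $F=F^*$.*

*Proof.* Given a computable superprediction $a$ at step $t$, we can find a rational $p\in(0,1)$ with $\lambda(p)<a+2^{-t}$. This *rounding* costs at most $1$ in total, so we may assume that rivals take values in $(0,1)$. By rounding the increments of the mixture used for (3), we can also *merge* uniformly computable rivals $G_k$ into one rival $G$ with $\operatorname{Loss}^\lambda_G\le\operatorname{Loss}^\lambda_{G_k}+O(\ln(k+1))$.

The set $\mathcal I(F,\zeta)$ contains $\mathcal S(F,\zeta)$ and is closed under addition. To see that it is a lower set, let $\lambda\preceq\Lambda$ and apply rounding to (8). Each rival $G$ gives a rival $G'$ with
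$$\operatorname{Loss}^\Lambda_{G'}\le\operatorname{Loss}^\lambda_G/C+\operatorname{Loss}^\mu_F+1 .$$
If the lead of $G'$ under $\Lambda$ is bounded above, so is the lead of $G$ under $\lambda$.

For the converse, take $F=F^*$. A *rival's test* is a function
$$U=b\exp\bigl(\eta(\operatorname{Loss}^\Lambda_{F^*}-\operatorname{Loss}_G^\Lambda)/2\bigr),$$
where $b>0$ is rational, $\Lambda\in\mathcal I$, and $G$ is a rival. It is computable, and $U^2$ is a supermartingale. Let $\Phi$ be a finite sum of at least one $\Lambda$-test with $\Lambda\in\mathcal S$ and any number of rivals' tests. Suppose $\Phi(\sigma)<1$, and let $A$ be the set of proper extensions of $\sigma$ on which $\Phi<1$.

*Claim 1. If $\lambda\notin\mathcal S$, then $D^\lambda_{F^*}$ is unbounded on $A$.*

Follow the proof of Lemma 5, with $n$ the total number of terms and with Lemma 4 applied only to the $\Lambda$-tests. Before expanding $\tau$, certify for each rival's test $U$ in $\Phi$ that the oscillation of $U(\tau\omega)$ over $\omega\in\Omega$ is greater than $\epsilon$, or that it is less than $2\epsilon$.

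If the former is certified for some $U$, mark all $\tau\omega$ with $(j,\theta-\kappa)$ and define $L_k$ as after disagreement. For sound $\tau$ we have $\mathbb EU(\tau\omega)^2\le1$. So (5) gives $\mathbb E\Phi(\tau\omega)<\theta-\kappa$, and some child is sound.

Otherwise, expand $\tau$ as before, including all terms in the search. Lemma 4(b) was used only to prove (7). For a rival's test, (7) now follows from $U(\tau0)\ge\min_\omega U(\tau\omega)\ge U(\tau\omega^*)-2\epsilon$. This proves the claim.

*Claim 2. If $\lambda\notin\mathcal I$, there is a rival $G^\lambda$, independent of $\Phi$ and $\sigma$, whose lead under $\lambda$ is unbounded above on $A$.*

Let $G_{m,k}$ copy $F^*$, with one exception. If program $m$ on input $k$ halts after $s$ steps and outputs rationals $p,q\in(0,1)$ and an integer $N\geq1$, then $G_{m,k}$ predicts $q$ during the first run of $N$ predictions $p$ that $F^*$ starts after step $s$. These rivals are total and uniformly computable. Merge them into $G^\lambda$, at the cost $O(\ln(m+k+1))$.

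The sum of the loss functions occurring in $\Phi$ belongs to $\mathcal I$, so Lemma 3 applies to $\lambda$ and this sum. Fix a rational $\epsilon>0$ with $e^{2\epsilon}\Phi(\sigma)<1$. There is a program $m$ that, given $k$, waits $|\sigma|$ steps and then finds $p,q,N$ and a set $B\subseteq\{0,1\}^N$ such that

- the Bernoulli$(q)$ probability of $B$ exceeds $e^{-\epsilon}$;
- on $B$ we have $R^\lambda_{p,q}>k$, and $R^\Lambda_{p,q}<\epsilon$ for every $\Lambda$ occurring in $\Phi$.

Extend $\sigma$, without increasing $\Phi$, to a string $\tau$ after which the exceptional run of $G_{m,k}$ starts. By (4) for the constant prediction $q$, every term $V$ of $\Phi$ satisfies $\mathbb E[V(\tau\omega)\mathbf 1_B(\omega)]\le e^\epsilon V(\tau)$ under the Bernoulli$(q)$ distribution. Hence $\Phi(\tau\omega)\le e^{2\epsilon}\Phi(\sigma)<1$ for some $\omega\in B$. The lead of $G^\lambda$ on $\tau\omega$ is at least $k-O(\ln(m+k+1))$. As $m$ does not depend on $k$, this proves the claim.

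Now construct $\zeta$ as for Theorem 1. Add one test at each stage, starting with a $\Lambda$-test and eventually covering every $\Lambda\in\mathcal S$ and every pair $(\Lambda,G)$ with $\Lambda\in\mathcal I$. Apply Claim 1 infinitely often to each $\lambda\notin\mathcal S$, and Claim 2 infinitely often to each $\lambda\notin\mathcal I$, exceeding the level $n$ at stage $n$. Then $\mathcal S(F^*,\zeta)=\mathcal S$ and $\mathcal I(F^*,\zeta)\subseteq\mathcal I$. Moreover, no lead under a loss function in $\mathcal I$ tends to infinity.

Suppose that some rival $G$ had a lead unbounded above under such a loss function. Let $G_k$ follow $G$ until a rational approximation to its lead, accurate to $1$, exceeds $k$, and follow $F^*$ afterwards. Merging the $G_k$ would give a lead tending to infinity. Hence $\mathcal I(F^*,\zeta)=\mathcal I$. ∎

## 6 Sums of Predictive Complexities

Following Blackwell's comparison of experiments [3], call $(\lambda^1,\dots,\lambda^m)$ a *garbling* of $(\Lambda^1,\dots,\Lambda^n)$ if there are $t_{ij}\ge0$ such that
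$$\sum_it_{ij}=1\ \text{ for all }j,\qquad\lambda^i=\sum_jt_{ij}\Lambda^j\ \text{ for all }i.$$

**Theorem 3.** *Let $\lambda^1,\dots,\lambda^m$ and $\Lambda^1,\dots,\Lambda^n$ be CPM loss functions with $\sum_i\lambda^i=\sum_j\Lambda^j$. If the first family is a garbling of the second, then*
$$\sum_i\mathcal K^{\lambda^i}\le\sum_j\mathcal K^{\Lambda^j}+O(1).$$
*Otherwise there are $\gamma>0$ and $\zeta$ such that, for all $T$,*
$$\sum_i\mathcal K^{\lambda^i}(\zeta^T)\ge\sum_j\mathcal K^{\Lambda^j}(\zeta^T)+\gamma T-O(1).$$

For example, $\mathcal K^\lambda+\mathcal K^\Lambda$ can exceed $\mathcal K^{\lambda+\Lambda}$ by a linear term whenever $\lambda$ and $\Lambda$ are not proportional. This holds even when they define the same notion of randomness, as the Brier and spherical loss functions do.

*Proof.* Let $E$ be the linear span of the given loss functions. By the remark after (1), the functionals $\nu\mapsto\nu_0(p)$, for rational $p\in(0,1)$, span the dual of $E$.

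The admissible matrices $(t_{ij})$ therefore form a polytope defined by finitely many constraints with computable coefficients. If it is nonempty, any vertex is computable by Cramer's rule. By Lemma 1(a), $\sum_jt_{ij}\mathcal K^{\Lambda^j}$ is then an upper semicomputable superloss process under $\lambda^i$. Summing over $i$ gives the first statement.

*Separation.* Suppose there is no garbling. Separate $(\lambda^i)_i$ from the compact convex set of garblings of $(\Lambda^j)_j$ in $E^m$. This gives linear functionals $f_1,\dots,f_m$ on $E$ with $\sum_if_i(\lambda^i)>\sum_j\max_sf_s(\Lambda^j)$. Hence
$$\Delta:=\sum_i\max_sf_s(\lambda^i)-\sum_j\max_sf_s(\Lambda^j)>0.$$
This inequality survives small perturbations of the $f_s$ and their multiplication by a common positive number. Since the totals agree, it also survives adding the same functional to all of them.

So we can make each $f_s$ a combination of the functionals $\nu\mapsto\nu_0(p)$ with rational, then integer, then nonnegative integer coefficients. After padding with very small values of $p$, we have
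$$f_s(\nu)=\sum_{t=1}^N\nu_0(p_{s,t})$$
for a common $N$ and rationals $p_{s,t}\in(0,1)$.

Let $k$ be a large integer, to be fixed below. Strategy $s$ predicts $1/2$ and then outputs the word $p_{s,1}\dots p_{s,N}$ $k$ times. Write $\operatorname{Loss}_s^\nu$ for its loss, and put $M^\nu:=\max_s\operatorname{Loss}_s^\nu$.

Let $\Omega$ now consist of the one-letter string $1$ and all strings of length $kN+1$ beginning with $0$. Let $z\in\Omega$ be the string of zeros. Strategy $s$ defines a distribution $P_s$ on $\Omega$ with $P_s(1)=1/2$. For some $\beta<1$ and $C$, both independent of $k$ and $s$,
$$P_s(z)\le\beta^k,\qquad\sum_j\bigl(M^{\Lambda^j}(z)-\operatorname{Loss}_s^{\Lambda^j}(z)\bigr)\le Ck.\tag{9}$$
Furthermore, $\sum_iM^{\lambda^i}-\sum_jM^{\Lambda^j}$ equals $0$ at the string $1$ and $k\Delta$ at $z$. Put $\delta:=\min_sP_s(z)$.

*Marking.* We mark strings $\tau$ with vectors $(\ell_1(\tau),\dots,\ell_n(\tau))$ of computable reals, starting from the zero vector at the empty string. For a string marked in generation $r$, put $\theta(\tau):=\sum_j\ell_j(\tau)+\delta r$. Every marked $\tau$ is expanded as follows.

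1. For $\omega\in\{1,z\}$, mark $\tau\omega$ with $\ell_j(\tau\omega):=\ell_j(\tau)+M^{\Lambda^j}(\omega)$.
2. For these two $\omega$, search for rationals $a_i(\omega)>\mathcal K^{\lambda^i}(\tau\omega)$ with $\theta(\tau\omega)-1<\sum_ia_i(\omega)<\theta(\tau\omega)$.
3. If they are found, find $i^*$ and $s$ such that
$$\bigl(\operatorname{Loss}_s^{\lambda^{i^*}}(z)-a_{i^*}(z)\bigr)-\bigl(\operatorname{Loss}_s^{\lambda^{i^*}}(1)-a_{i^*}(1)\bigr)>\frac{k\Delta-1}{m}.\tag{10}$$
For all other $\omega\in\Omega$, mark $\tau\omega$ with $\ell_j(\tau\omega):=\ell_j(\tau)+\operatorname{Loss}_s^{\Lambda^j}(\omega)$.

Step 3 is possible: all strategies have the same loss on the string $1$, and the inequalities in step 2 imply
$$\sum_i\Bigl(\bigl(M^{\lambda^i}(z)-a_i(z)\bigr)-\bigl(M^{\lambda^i}(1)-a_i(1)\bigr)\Bigr)>k\Delta-1.$$

*An infinite chain.* Call a marked $\tau$ *sound* if $\sum_i\mathcal K^{\lambda^i}(\tau)\ge\theta(\tau)$. The empty string is sound. Suppose that a sound $\tau$ has no sound child, so that the search in step 2 ends. Put $a_i(\omega):=\mathcal K^{\lambda^i}(\tau\omega)$ for $\omega\notin\{1,z\}$, and define on $\Omega$
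$$X_i(\omega):=\eta\bigl(\mathcal K^{\lambda^i}(\tau)+\operatorname{Loss}_s^{\lambda^i}(\omega)-a_i(\omega)\bigr).$$
By (4), $\mathbb Ee^{X_i}\le1$ under $P_s$. We have $\sum_ia_i(\omega)<\theta(\tau\omega)$ for all $\omega$. By the soundness of $\tau$, the equality of the totals, and (9), it follows that $\sum_iX_i\ge-\delta$ off $z$ and $\sum_iX_i(z)\ge-\delta-Ck$. Therefore
$$\sum_i\mathbb E\psi(X_i)\le-\mathbb E\sum_iX_i\le\delta+CkP_s(z)\le(1+Ck)P_s(z).$$
As $\psi\ge0$, we obtain
$$\psi(X_{i^*}(z))\le1+Ck,\qquad\psi(X_{i^*}(1))\le2(1+Ck)\beta^k.$$
Hence $X_{i^*}(z)-X_{i^*}(1)\le O(\ln k)$, with a constant independent of $\tau$. By (10), the same difference exceeds $\eta(k\Delta-1)/m$. Fix $k$ so large that these bounds are incompatible. Then there is an infinite chain of sound strings. Let $\zeta$ be its limit.

*The processes.* Let $L_j$ be $0$ at the empty string. For marked $\tau$ and a nonempty prefix $u$ of an element of $\Omega$, put $L_j(\tau u):=\ell_j(\tau)+\operatorname{Loss}_s^{\Lambda^j}(u)$ if the expansion of $\tau$ chooses $s$. If its search never ends, put $L_j(\tau u):=\ell_j(\tau)+M^{\Lambda^j}(u)$. Put $L_j:=\infty$ elsewhere.

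We have $L_j\le\ell_j$ on marked strings. As in Lemma 5, it follows that $L_j$ is an upper semicomputable superloss process under $\Lambda^j$. At the $r$th string of the chain, therefore,
$$\sum_i\mathcal K^{\lambda^i}\ge\sum_jL_j+\delta r\ge\sum_j\mathcal K^{\Lambda^j}+\delta r-O(1).$$
Between consecutive strings of the chain, the $\mathcal K^{\lambda^i}$ do not decrease, and each $L_j$ exceeds the preceding value of $\ell_j$ by at most a constant. The second statement follows with $\gamma:=\delta/(kN+1)$. ∎

The theorem implies that predictive complexities satisfy no nontrivial linear identities, even when their loss functions do.

**Corollary 3.** *Let $\nu^1,\dots,\nu^r$ be nonzero, pairwise non-proportional CPM loss functions, and let $b_1,\dots,b_r$ be computable reals, not all zero. Then $\sum_lb_l\mathcal K^{\nu^l}(\sigma)$ is not $o(|\sigma|)$.*

*Proof.* Since $\mathcal K^{b\nu}=b\mathcal K^\nu+O(1)$ for computable $b>0$, we may assume that all $b_l=\pm1$.

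If $\sum_lb_l\nu^l\ne0$, take a rational $p\in(0,1)$ with $\sum_lb_lH_{\nu^l}(p)\ne0$. By (4), the deficiencies of the constant prediction $p$ are bounded on almost every Bernoulli$(p)$ sequence. The law of large numbers then gives $\mathcal K^{\nu^l}(\zeta^T)/T\to H_{\nu^l}(p)$ almost surely, which settles this case.

If $\sum_lb_l\nu^l=0$ and the conclusion fails, Theorem 3 makes the families with $b_l=1$ and with $b_l=-1$ garblings of each other. They then generate the same nonzero polyhedral cone, which is pointed because loss functions are nonnegative. An extreme ray of this cone contains a member of each family, contradicting non-proportionality. ∎

## 7 Likely Questions

*Is Corollary 2 a special case of the results on restricted betting in [1, 9]?*

No. Those results forbid certain bets, whereas a loss function only changes their rewards. For the fair coin, $F=1/2$, the three loss functions $\lambda^-$, $\lambda^+$ and $\ln$ define the same randomness. Indeed, (8) is then needed only at $p=1/2$, where all three divergences are of order $(q-1/2)^2$. Lemmas 3 and 4 turn a difference in rewards into an approximate restriction, and Lemma 5 exploits it even when the target $\lambda$ is itself non-fundamental.

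*What changes if the labels come with objects, as in [11]?*

The results stay the same. The positive statements have the same proofs. The counterexamples can use one fixed object at every step, and on such sequences the two versions of predictive complexity differ by a bounded amount.

*What is left open?*

Theorem 3 assumes that the two totals are equal, and it does not describe inequalities with unequal totals. The constant $\gamma$ that its proof gives is very small, and the best constant is not determined here, even for the pair (2).

## 8 Conclusion

Optimality in the sense of predictive complexity passes from one loss function to a less selective one, and this is the only constraint on the set of loss functions under which an algorithm is optimal. Against computable rivals there is exactly one further constraint, closure under sums. Consequently, a collection of CPM loss functions is as selective as the log loss function, in the sense of predictive complexity, only if it contains a fundamental one.
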